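\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts,mathtools,enumerate}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defas}{\coloneqq}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Fluctuation Exponents of Zero-sum Random Games\\ with Exponential Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-player zero-sum games on directed graphs in which the player who is about to move collects a prize from the opponent. The prizes are independent, exponential with rate equal to the out-degree, and known in advance.
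On the oriented square lattice, under a regularity condition on the order of the turns that covers all periodic orders, we show that the total value of the $n$-stage game has variance of order $n^{1/2}+|\tau|^{2/3}$, where $\tau$ is the difference between the numbers of turns of the two players. The fluctuation exponent is thus $1/4$ when the players alternate, and $1/3$ when one of them has a fixed share of the turns larger than one half.
For a family of such games built from an arbitrary graph of bounded degree, we show that the total value is $O(\sqrt n)$ whatever the expansion of the graph, and $O(\log n)$ when the graph is $\ZZ^d$ with $d\ge2$ or a regular tree of degree at least three.
\end{abstract}

\section{Introduction}

In the \emph{percolation games} of Garnier and Ziliotto~\cite{GZ}, two players steer a token through a random field of payoffs on $\ZZ^d$. Both see the whole field. One of them maximizes the mean payoff over $n$ stages and the other minimizes it. For oriented games with bounded i.i.d.\ payoffs, the value $V_n$ converges almost surely (a.s.) to a constant $v_\infty$, and $nV_n-nv_\infty$ is of order at most $\sqrt{n\log n}$. Attia, Lichev, Mitsche, Saona and Ziliotto~\cite{ALMSZ} introduced a version on directed graphs in which a single player moves at each stage. They obtained the bound $n^{1/2+o(1)}$ on oriented lattices and on $d$-ary trees, related the bound to the growth of the graph, and asked for estimates that do not depend on this growth.

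These results identify neither the limit nor the true size of the error. For one player, both are known in solvable cases. Last-passage percolation on $\ZZ^2$ with exponential weights has an explicit limit and fluctuations of order $n^{1/3}$~\cite{Joh,BCS}, which is the exponent of the Kardar--Parisi--Zhang (KPZ) class. Sep\'ulveda and Ziliotto~\cite{SZ} suggested percolation games as a setting in which to extend that theory. The obstacle is that the value of a game is neither convex nor concave in the payoffs, so arguments that decompose a maximum over paths no longer apply. On trees, the value obeys a recursion in distribution. This led to a law of large numbers~\cite{DK} and, for uniform $\pm1$ payoffs, to tightness of $nV_n$~\cite{ARS}. To our knowledge, no non-trivial fluctuation exponent has been determined for a two-player percolation game on a lattice.

In this paper, we introduce a two-player counterpart of exponential last-passage percolation and determine its fluctuations. On the oriented square lattice, suppose that the turns follow a periodic pattern and that Player~1 has a fraction $p$ of them. We show that $V_n\to2p-1$ a.s.\ and that
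\[
\Var(nV_n)\asymp
\begin{cases}
n^{1/2}&\text{if }p=1/2,\\
n^{2/3}&\text{if }p\neq1/2.
\end{cases}
\]
So the alternating game has the Edwards--Wilkinson exponent $1/4$, and any fixed imbalance restores the KPZ exponent. Our estimate is uniform in the imbalance and places the crossover at $|p-1/2|\asymp n^{-1/4}$. We then consider alternating games built from an arbitrary graph of bounded degree. Their dynamic programming equation turns out to be a Gibbs sampler for the solid-on-solid random surface, and this gives convergence and concentration with no assumption of growth or transitivity. All these results use the exponential law in an essential way. Our payoffs are unbounded and their sign depends on who moves, so the games are not in the class of~\cite{ALMSZ}. The alternating lattice game is, however, the large-degree limit of games in that class (Proposition~\ref{prop:uniform}).

The same two exponents are known for the exclusion process~\cite{Arr,BS,BQS}. Fluctuation bounds have also been derived from product invariant measures for interacting diffusions~\cite{LNS} and for a general class of lattice recursions~\cite{Gen}. We borrow three tools from the one-player theory: the Burke property~\cite{BCS} with inhomogeneous parameters~\cite{EJS2}, the generating function identity of Rains~\cite{Rai} and Emrah, Janjigian and Sepp\"al\"ainen~\cite{EJS1}, and the expression of a variance as a response to a change of boundary data~\cite{CG,BCS}. In place of convexity, we use a comparison with slowly varying solutions, in the spirit of the perturbed test functions of Evans~\cite{Eva}.

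\section{Preliminaries}

We write $\Exp(a)$ for the exponential law of rate $a$, which has mean $1/a$. An \emph{exponential game} is played on an acyclic directed graph $\Gamma$ with state space $Z$, whose out-degrees $d(z)$ lie between $1$ and some $\Delta\ge2$. Every state $z$ is \emph{owned} by one of the two players and carries a \emph{prize} $\xi_z\sim\Exp(d(z))$. The prizes are independent and are shown to both players before the game begins. A token starts at a state $z_0$. At each stage, if the token is at $z$, then
\begin{itemize}
\item the owner of $z$ receives $\xi_z$ from the opponent,
\item the owner of $z$ moves the token to an out-neighbor of $z$.
\end{itemize}
The \emph{total value} $W_n(z)$ is the net gain of Player~1 over $n$ stages from $z$ under optimal play. It is given by $W_0=0$ and
\[
W_n(z)=
\begin{cases}
\max_{z\to z'}W_{n-1}(z')+\xi_z&\text{if Player 1 owns }z,\\
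\min_{z\to z'}W_{n-1}(z')-\xi_z&\text{if Player 2 owns }z.
\end{cases}
\]
We set $W_n\defas W_n(z_0)$ and $V_n\defas W_n/n$.

We will often use the following \emph{comparison principle}: if the total payoff of every trajectory is increased by at most $c$, then the value is increased by at most $c$. Let $L_n$ be the largest sum of the $n$ prizes along a trajectory. There are at most $\Delta^n$ trajectories and $\EE[e^{\xi_z/2}]\le2$, so
\begin{equation}\label{eq:L}
\EE[e^{L_n/2}]\le(2\Delta)^n.
\end{equation}

\subsection{Games on the square lattice}

The \emph{oriented square lattice} has states $(x,i)\in\ZZ^2$ with $i\ge0$ and $x+i$ even, and edges from $(x,i)$ to $(x\pm1,i+1)$. The initial state is $(0,0)$ and all prizes have law $\Exp(2)$. A \emph{schedule} is a sequence $s\in\{-1,1\}^n$. The states $(x,i-1)$ belong to Player~1 if $s_i=1$ and to Player~2 otherwise. The \emph{lead} of the schedule is $\tau\defas s_1+\dots+s_n$. When $\tau=n$, the total value is a point-to-line last-passage time.

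\begin{definition}
Fix $D\ge1$. A schedule is \emph{$D$-regular} if there are $\beta_1,\dots,\beta_n\in[-1,1]$ such that
\begin{equation}\label{eq:disc}
\Big|\sum_{k\in I}(s_k-\beta_k)\Big|\le D\quad\text{for every interval }I\subseteq\{1,\dots,n\},
\end{equation}
and $\sum_k|\beta_k|\le D(1+|\tau|)$.
\end{definition}

\begin{example}
A schedule of period $m$ is $2m$-regular: take for $\beta_k$ the average of $s$ over a period. For every $p\in[0,1]$, the schedule that gives Player~1 exactly $\lfloor pk\rfloor$ of the first $k$ turns for all $k$ is $2$-regular: take $\beta_k=2p-1$. Every schedule with $|\tau|\ge n/D$ is $D$-regular: take $\beta_k=s_k$.
\end{example}

To connect this model with~\cite{ALMSZ}, replace each state of the lattice by $k$ copies and each edge by all $k^2$ edges between the corresponding copies. Give the new states i.i.d.\ uniform payoffs in $[0,1]$. The players move alternately, Player~1 first, and after each move Player~1 receives the payoff of the state reached. Let $V_n^{(k)}$ be the value of the mean payoff over $n$ stages.

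\begin{proposition}\label{prop:uniform}
There are $c,C,n_0>0$ such that, whenever $k\ge n\ge n_0$,
\[
c\sqrt n\le k^2\Var\big(nV_n^{(k)}\big)\le C\sqrt n.
\]
\end{proposition}

\subsection{Games over graphs of bounded degree}

Let $H$ be a connected undirected graph with at least one edge and degrees at most $\Delta$. In the \emph{game over $H$}, the token starts at a vertex, Player~1 chooses an edge containing it, Player~2 chooses an endpoint of that edge, and so on. Formally, Player~1 owns the states $(x,i)$ with $x\in V(H)$ and $i\ge0$ even, Player~2 owns the states $(e,i)$ with $e\in E(H)$ and $i$ odd, and the moves follow the incidence relation and increase $i$ by one. The prizes of Player~1 thus have rate $\deg x$ and those of Player~2 have rate~$2$. The game over $\ZZ$ is the alternating game on the square lattice.

Let $\mathcal L_Hq(x)\defas\sum_{y\sim x}(q(x)-q(y))$ and $\mathcal G_H(u,x)\defas(\mathcal L_H+u)^{-1}(x,x)$ for $u>0$. For an infinite vertex-transitive graph $H$, we consider two conditions.
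\begin{enumerate}[({A}1)]
\item For every $R$, there is a finite connected graph all of whose balls of radius $R$ are isomorphic, as rooted graphs, to the ball of radius $R$ in $H$.
\item $\mathcal G_H(u,x)=O(\log(2/u))$ for $u\in(0,1]$.
\end{enumerate}

\begin{example}
Both conditions hold for $\ZZ^d$ with $d\ge2$ and for regular trees of degree at least three. For (A1), use tori and regular graphs of large girth. For (A2), note that $\mathcal G_H$ is the Laplace transform of the return probability of the continuous-time random walk, which is $O(1/t)$ at time $t$.
\end{example}

\subsection{Main results}

The first theorem gives the order of the fluctuations on the square lattice.

\begin{theorem}\label{thm:1}
For every $D\ge1$, there are $c,C>0$ such that, for every $n\ge1$ and every $D$-regular schedule of length $n$ and lead $\tau$, the exponential game on the oriented square lattice satisfies
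\[
c\big(n^{1/2}+|\tau|^{2/3}\big)\le\Var(W_n)\le\EE\big[(W_n-\tau)^2\big]\le C\big(n^{1/2}+|\tau|^{2/3}\big).
\]
Moreover, every schedule satisfies $\EE[(W_n-\tau)^2]\le C'n^{2/3}$ with an absolute constant $C'$. In particular, if Player~1 has an asymptotic fraction $p$ of the turns, then $V_n\to2p-1$ a.s.
\end{theorem}

The second theorem gives upper bounds for games over general graphs.

\begin{theorem}\label{thm:2}
Consider the exponential game over a connected graph $H$ with degrees at most $\Delta$, started at any vertex.
\begin{enumerate}[(i)]
\item There is $C=C(\Delta)$ such that $\PP(|W_n|\ge Ct\sqrt n)\le3e^{-t}$ for all $n\ge2$ and $t\ge1$. In particular, $V_n\to0$ a.s.
\item If $H$ is infinite, vertex-transitive and satisfies (A1) and (A2), then there is $C=C(H)$ such that $\PP(|W_n|\ge Ct\log n)\le3e^{-t}$ for all $n\ge2$ and $t\ge1$.
\end{enumerate}
\end{theorem}

\paragraph{Outline of the proofs.}
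On the lattice, the steps of the two players preserve the same random walk profiles, and each is the time reversal of the other. If the drift of the profile varies slowly in space, the two kinds of steps shift its parameters in opposite directions. This lets us compute the expected value of a game with such a terminal payoff up to a small error (Lemma~\ref{lem:key}). An exponential identity (Lemma~\ref{lem:identity}) turns this estimate of the mean into an upper bound on the variance. The lower bound uses one change of measure in each regime. For Theorem~\ref{thm:2}, we trap the value between two stationary random surfaces, each pressed against a wall by a weak field, and estimate their heights.

\paragraph{Perspectives.}
We do not obtain limit laws. For periodic schedules, we expect a Gaussian limit when $p=1/2$ and a GOE Tracy--Widom limit otherwise. We also expect the exponent $1/4$ for the alternating game on the square lattice with a broad class of symmetric i.i.d.\ payoffs. Proposition~\ref{prop:uniform} reaches such payoffs only when the degree grows with $n$. We do not claim that the bounds in Theorem~\ref{thm:2} are sharp.

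\paragraph{Plan of the paper.}
Section~\ref{sec:classical} collects three standard facts. Sections~\ref{sec:thm1}, \ref{sec:thm2} and~\ref{sec:prop} contain the proofs of Theorem~\ref{thm:1}, Theorem~\ref{thm:2} and Proposition~\ref{prop:uniform}, respectively.

\section{Classical results}\label{sec:classical}

Let $\Lap(a,b)$ be the law of $A-B$ for independent $A\sim\Exp(a)$ and $B\sim\Exp(b)$. Its density is $\frac{ab}{a+b}e^{-at^+-bt^-}$, where $t^\pm\defas\max(\pm t,0)$. The first lemma is the Burke property, and follows from a change of variables.

\begin{lemma}[see \cite{BCS}]\label{lem:burke}
The map $(\eta,\zeta)\mapsto(\eta^++\zeta,\eta^-+\zeta)$ sends $\Lap(a,b)\otimes\Exp(a+b)$ to $\Exp(a)\otimes\Exp(b)$. Its inverse is $(A,B)\mapsto(A-B,\min(A,B))$.
\end{lemma}

\begin{lemma}[see \cite{Pre}]\label{lem:logconcave}
Marginals of log-concave densities are log-concave. If $X\ge0$ has a log-concave density $p$, then $p(0+)\EE[X]\le1$ and $\PP(X\ge et\,\EE[X])\le e^{-t}$ for all $t\ge1$.
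\end{lemma}

The last two bounds hold because $u\mapsto\log\PP(X\ge u)$ is concave, vanishes at $0$ with slope $-p(0+)$, and is at most $-1$ at $u=e\,\EE[X]$.

\begin{lemma}[\v Sid\'ak's inequality \cite{Sid}]\label{lem:sidak}
For every centered Gaussian vector $(\phi_i)$ and every $K>0$, we have $\PP(\max_i|\phi_i|\le K)\ge\prod_i\PP(|\phi_i|\le K)$.
\end{lemma}

\section{Games on the square lattice: proof of Theorem~\ref{thm:1}}\label{sec:thm1}

Until the final proof of this section, $n$ is even. We fix numbers $\beta_k\in[-1,1]$ satisfying~\eqref{eq:disc} and set
\[
\Lambda\defas\sum_k|\beta_k|,\qquad\sigma\defas n^{1/4}+\Lambda^{1/3}.
\]
Constants, including those in $O(\cdot)$, depend only on $D$. Regularity is invariant under reversal of the indices, so we number the stages backward: $s_k$ now refers to the stage at which $k$ stages remain.

Let $\LL_k\defas k+2\ZZ$, and let $\xi_k(x)\sim\Exp(2)$, for $1\le k\le n$ and $x\in\LL_k$, be the prizes. For a \emph{profile} $f\colon\LL_{k-1}\to\RR$ and $x\in\LL_k$, define $\nabla f(x)\defas f(x+1)-f(x-1)$ and
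\[
T_kf(x)\defas
\begin{cases}
\max(f(x-1),f(x+1))+\xi_k(x)&\text{if }s_k=1,\\
\min(f(x-1),f(x+1))-\xi_k(x)&\text{if }s_k=-1.
\end{cases}
\]
Then $U(f)\defas T_n\cdots T_1f(0)$ is the value of the game with terminal payoff $f$, and $W_n=U(0)$. The map $U$ is non-decreasing, commutes with the addition of constants, and only depends on $f$ on $[-n,n]$.

\begin{lemma}\label{lem:step}
Let $f$ have independent increments $\nabla f(x)\sim\Lap(a(x),b(x))$. Define $g$ as $T_kf$, but with independent prizes $\zeta(x)\sim\Exp(a(x)+b(x))$ that are independent of $f$. Then the variables $A_x\defas(\nabla f(x))^++\zeta(x)\sim\Exp(a(x))$ and $B_x\defas(\nabla f(x))^-+\zeta(x)\sim\Exp(b(x))$ are all independent, and
\begin{equation}\label{eq:step}
g(x)=
\begin{cases}
f(x-1)+A_x=f(x+1)+B_x&\text{if }s_k=1,\\
f(x-1)-B_x=f(x+1)-A_x&\text{if }s_k=-1.
\end{cases}
\end{equation}
In particular, the increments $\nabla g(y)=A_{y+s_k}-B_{y-s_k}$ are independent, with laws $\Lap(a(y+s_k),b(y-s_k))$.
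\end{lemma}

\begin{proof}
The joint law of the $A_x$ and $B_x$ is given by Lemma~\ref{lem:burke}, and~\eqref{eq:step} restates the definition of $g$. The last claim follows by expressing $g(y+1)$ and $g(y-1)$ in terms of $f(y)$.
\end{proof}

We now introduce random terminal payoffs. Let $E_y,E'_y$, for odd $y$, be i.i.d.\ $\Exp(1)$ variables independent of the prizes. Given $\theta\colon\RR\to(-1,1)$, the \emph{profile with tilt $\theta$} is defined on $\LL_0$ by
\[
f(0)=0,\qquad\nabla f(y)=\frac{E_y}{1-\theta(y)}-\frac{E'_y}{1+\theta(y)}.
\]
An increment with tilt $\theta$ has density $\frac{1-\theta^2}2e^{-|t|+\theta t}$. Hence, when $|\theta+\lambda|<1$,
\begin{equation}\label{eq:mgf}
\EE\big[e^{\lambda\nabla f(y)}\big]=\frac{1-\theta^2}{1-(\theta+\lambda)^2}.
\end{equation}
By Lemma~\ref{lem:step}, when the tilt is constant, every $T_k$ preserves the law of the increments.

Fix a smooth, odd, non-decreasing function $\vartheta$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $\eps\in(0,1/4]$ and $w\ge1$, let $f^0$, $f^\wedge$ and $f^\pm$ be the profiles with tilts $0$, $-\eps\sgn(\cdot)$ and $\pm\eps\vartheta(\cdot/w)$, respectively. The increments increase with the tilt, so
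\[
f^\wedge\le f^-\le f^0\le f^+.
\]
We write $X_0\defas U(f^0)$ and $X_\eps\defas U(f^\wedge)$.

\begin{lemma}\label{lem:max}
For all $m\ge0$, we have $\PP(\sup f^\wedge\ge m)\le2e^{-2\eps m}$. If $\eps\ge1/(4\sqrt w)$, then each of $M=\sup f^-$ and $M=-\inf f^+$ satisfies $\PP(M\ge m)\le Ce^{-m/(4\sqrt w)}$.
\end{lemma}

\begin{proof}
By symmetry, it suffices to treat $f^\wedge$ and $f^-$ on $x\ge0$. By~\eqref{eq:mgf}, $e^{2\eps f^\wedge(x)}$ is a martingale of mean one, and Doob's inequality gives the first bound. Next, let $\lambda=1/(4\sqrt w)$. The quantity~\eqref{eq:mgf} is at most $(1-\lambda^2)^{-1}$ when $\theta\le0$, and at most $1$ when $\theta=-\eps$. Thus $\EE[e^{\lambda f^-(x)}]\le(1-\lambda^2)^{-2w}\le C$ for all $x\ge0$. We conclude by Doob's inequality for the martingale $e^{\lambda f^-(x)}/\EE[e^{\lambda f^-(x)}]$.
\end{proof}

The first part of the next lemma extends the identity of~\cite{Rai,EJS1} to two players. The second part identifies the tilted law. It involves the \emph{reversed schedule} $(-s_n,\dots,-s_1)$, which has lead $-\tau$ and satisfies~\eqref{eq:disc} with the same $D$ and $\Lambda$.

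\begin{lemma}\label{lem:identity}
We have $\EE[X_0]=\tau$ and
\[
\EE\big[e^{2\eps X_\eps}\big]=\kappa\defas\Big(\frac{1+\eps}{1-\eps}\Big)^{\tau}.
\]
Under the probability measure $\widehat\PP\defas\kappa^{-1}e^{2\eps X_\eps}\PP$, the variable $X_\eps$ has the law of $-X'_\eps$, where $X'_\eps$ is defined as $X_\eps$ under $\PP$, but for the reversed schedule.
\end{lemma}

\begin{proof}
Let $h_0$ have constant tilt $-\eps$, where we also allow $\eps=0$. Set $h_k\defas T_kh_{k-1}$, $x_k\defas k-n$ and $Y_k\defas h_k(x_k)-h_{k-1}(x_{k-1})$. In the notation of Lemma~\ref{lem:step}, $Y_k=A_{x_k}$ if $s_k=1$ and $Y_k=-B_{x_k}$ otherwise, where the rates are $1+\eps$ and $1-\eps$. In both cases, the increments $\nabla h_k(y)$ with $y>x_k$ only involve the other variables $A_x,B_x$ with $x\ge x_k$. By induction on $k$, the variables $Y_1,\dots,Y_k$ and these increments are independent. Since $\sum_kY_k=U(h_0)-h_0(-n)$, the case $\eps=0$ gives $\EE[X_0]=\tau$, and in general
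\[
\EE\big[e^{2\eps U(h_0)}e^{-2\eps h_0(-n)}\big]=\prod_k\EE\big[e^{2\eps Y_k}\big]=\kappa.
\]
The factor $e^{-2\eps h_0(-n)}$ is exactly the density that changes the tilt on $(-n,0)$ from $-\eps$ to $\eps$. So the left-hand side equals $\EE[e^{2\eps X_\eps}]$.

For the last claim, start instead from $h_0=f^0$. At step $k$, set $\xi'_k(y)\defas\min(A_{y+s_k},B_{y-s_k})$. By Lemma~\ref{lem:burke}, these variables are i.i.d.\ $\Exp(2)$ and independent of $\nabla h_k$. By induction, $\xi'_1,\dots,\xi'_n,\nabla h_n$ are independent. By~\eqref{eq:step}, $h_{k-1}$ is obtained from $h_k$ by a step of sign $-s_k$ with prizes $\xi'_k$. Therefore $(h_{n-k}-h_n(0))_{k}$ has the law of the evolution of $f^0$ under the reversed schedule.

Let $J(x)\defas h_n(x)-h_0(x)$ and, for $k\in\{0,n\}$, let
\[
Q_k\defas\exp\big(\eps(2h_k(0)-h_k(-4n)-h_k(4n))\big).
\]
Weighting $\PP$ by $Q_0$ keeps the prizes and the increments of $h_0$ independent, and gives these increments the tilt $-\eps\sgn$ on $(-4n,4n)$. After this weighting, $J(0)$ has the law of $X_\eps$. It is also independent of $(J(-4n),J(4n))$, which depends on a disjoint set of variables. Likewise, after weighting by $Q_n$, the variable $J(0)$ has the law of $-X'_\eps$. Since $Q_n=Q_0\,e^{2\eps J(0)}e^{-\eps(J(-4n)+J(4n))}$, there is a constant $\kappa'$ such that
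\[
\EE[\varphi(-X'_\eps)]=\kappa'\,\EE\big[\varphi(X_\eps)e^{2\eps X_\eps}\big]
\]
for all measurable $\varphi\ge0$. Taking $\varphi=1$ gives $\kappa'=1/\kappa$.
\end{proof}

We come to the main estimate. For later use, it allows a small bonus to be paid near the origin. Fix a smooth even function $\Phi\colon\RR\to[0,1]$ supported in $[-2,2]$, with $\Phi(0)=1$ and $|\Phi'|\le1$. For $\iota\in\{0,1\}$, set $\Psi(x)\defas\iota\eps w\Phi(x/w)$. Let $U_\iota(f)$ be the value of the game with terminal payoff $f$ in which Player~1 receives an extra $\Psi(x)/n$ at each stage played at position $x$. Thus $U_0=U$.

\begin{lemma}\label{lem:key}
For all $\eps\in(0,1/4]$, $w\ge1$ and $\iota\in\{0,1\}$,
\[
\big|\EE[U_\iota(f^\pm)]-\tau-\iota\eps w\big|\le C\Big(\frac{\eps n}w+(\Lambda+\iota w)\Big(\eps^2+\frac\eps{\sqrt w}\Big)\Big).
\]
\end{lemma}

\begin{proof}
Set $\theta_k\defas\pm\eps\vartheta(\cdot/w)+\frac kn\Psi'$. These functions are odd, with $|\theta_k|\le2\eps\le1/2$, $\theta_k'=O(\eps/w)$ and $\theta_k''=O(\eps/w^2)$. Set $r_k\defas\sum_{j\le k}(s_j-\beta_j)\in[-D,D]$ and
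\[
a_k(y)\defas1-\theta_k(y+r_k),\qquad b_k(y)\defas1+\theta_k(y-r_k).
\]
Starting from $g_0=f^\pm$, we build profiles $g_k$ on $\LL_k$ with independent increments of laws $\Lap(a_k(y),b_k(y))$. We then show that they almost solve the recursion of the game.

\emph{Construction.} Given $g_{k-1}$, define $\tilde g_k$ as $T_kg_{k-1}$, but with the prizes
\begin{equation}\label{eq:zeta}
\zeta_k(x)\defas\frac{2\xi_k(x)}{a_{k-1}(x)+b_{k-1}(x)}=(1+O(\eps/w))\,\xi_k(x).
\end{equation}
By Lemma~\ref{lem:step}, $\nabla\tilde g_k(y)=A_{y+s_k}-B_{y-s_k}$. Since $r_{k-1}+s_k=r_k+\beta_k$, the two terms have rates
\[
\tilde a(y)=1-\theta_{k-1}(y+r_k+\beta_k),\qquad\tilde b(y)=1+\theta_{k-1}(y-r_k-\beta_k).
\]
These agree with $a_k(y)$ and $b_k(y)$ when $|y|>2w+D+1$. Let $g_k$ be the profile that coincides with $\tilde g_k$ far to the left and has increments
\[
\nabla g_k(y)\defas\frac{\tilde a(y)}{a_k(y)}A_{y+s_k}-\frac{\tilde b(y)}{b_k(y)}B_{y-s_k}.
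\]
They have the required law.

\emph{Size of the correction.} Let $\rho_k\defas\sup_x|g_k(x)-\tilde g_k(x)-\Psi(x)/n|$ and $\delta_k\defas\eps(|\beta_k|/w+\iota/n)$. By Taylor's formula,
\begin{align*}
\tilde a(y)-a_k(y)&=\Psi'(y)/n-\beta_k\theta'_{k-1}(y)+O(\delta_k/w),\\
b_k(y)-\tilde b(y)&=\Psi'(y)/n+\beta_k\theta'_{k-1}(y)+O(\delta_k/w),
\end{align*}
and both quantities are $O(\delta_k)$. Hence the variables $\nabla g_k(y)-\nabla\tilde g_k(y)$, which are independent, have variance $O(\delta_k^2)$. All rates are $1+O(\eps)$ and at least $1/2$, so the terms containing $\beta_k$ cancel to first order in the mean:
\[
\EE[\nabla g_k(y)-\nabla\tilde g_k(y)]=\frac{\tilde a(y)-a_k(y)}{\tilde a(y)a_k(y)}+\frac{b_k(y)-\tilde b(y)}{\tilde b(y)b_k(y)}=\frac{\nabla\Psi(y)}n+O\Big(\delta_k\Big(\eps+\frac1w\Big)\Big).
\]
Only $O(w)$ values of $y$ contribute. Summing the means and applying Doob's inequality to the centered partial sums gives $\EE[\rho_k]\le C\delta_k(\eps w+\sqrt w)$. Therefore
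\begin{equation}\label{eq:rho}
\sum_k(\EE[\rho_k]+\delta_k)\le C(\Lambda+\iota w)\big(\eps^2+\eps/\sqrt w\big).
\end{equation}

\emph{Comparison.} The number $g_n(0)$ is the value of the game with terminal payoff $f^\pm$ and stage payoffs $s_k\zeta_k(x)+g_k(x)-\tilde g_k(x)$. By~\eqref{eq:zeta} and the comparison principle,
\begin{equation}\label{eq:compare}
|U_\iota(f^\pm)-g_n(0)|\le C\frac\eps wL_n+\sum_k\rho_k,
\end{equation}
where $\EE[L_n]\le Cn$ by~\eqref{eq:L}.

It remains to compute $\EE[g_n(0)]$. For a profile $g$, let $\langle g\rangle$ be $g(0)$ or $(g(-1)+g(1))/2$, whichever is defined. By~\eqref{eq:step}, $\langle\tilde g_k\rangle-\langle g_{k-1}\rangle$ is $s_k$ times the average of two of the variables $A_x,B_x$ with $|x|\le1$. These have mean $1+O(\eps/w)$ because $\theta_{k-1}(0)=0$. Also, $\langle g_k\rangle-\langle\tilde g_k\rangle=\Psi(0)/n+O(\rho_k+\delta_k)$. Summing over $k$, we get
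\[
\EE[g_n(0)]=\tau+\iota\eps w+O\Big(\frac{\eps n}w+\sum_k(\EE[\rho_k]+\delta_k)\Big).
\]
The lemma now follows from~\eqref{eq:rho} and~\eqref{eq:compare}.
\end{proof}

We deduce the upper bound, first for the terminal payoff $f^0$ and then for the terminal payoff~$0$.

\begin{lemma}\label{lem:upper}
We have $\EE[(X_0-\tau)^2]\le C\sigma^2$ and $\EE[(W_n-\tau)^2]\le C\sigma^2$. Moreover, for all $\eps\in(0,1/4]$,
\begin{equation}\label{eq:response}
\EE|X_0-X_\eps|=\tau-\EE[X_\eps]\le C(\eps\sigma^2+\eps^2\sigma^3).
\end{equation}
\end{lemma}

\begin{proof}
The equality in~\eqref{eq:response} holds because $X_\eps\le X_0$ and $\EE[X_0]=\tau$. The increments of $f^-$ and $f^\wedge$ differ only on $[-2w,2w]$, so $\EE[\sup(f^--f^\wedge)]\le C\eps w$ and $\EE[X_\eps]\ge\EE[U(f^-)]-C\eps w$. Lemma~\ref{lem:key} with $\iota=0$ and $w=\sigma^2$ then gives~\eqref{eq:response}, since $n\le\sigma^4$ and $\Lambda\le\sigma^3$.

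Let $Y\defas2\eps(X_\eps-\tau)$, and let $\eps\to0$ with $n$ fixed. By Lemma~\ref{lem:identity}, $\EE[e^Y]=1+o(\eps^2)$. The variable $(e^Y-1-Y)/\eps^2$ is non-negative and converges a.s.\ to $2(X_0-\tau)^2$. By Fatou's lemma and~\eqref{eq:response},
\[
\EE[(X_0-\tau)^2]\le\liminf_{\eps\to0}\frac{\tau-\EE[X_\eps]}\eps\le C\sigma^2.
\]

Finally, fix $t\ge1$, and take $w=t^{3/2}\sigma^2$ and $\eps=1/(4\sqrt w)$. By monotonicity,
\[
W_n-X_0\le\big(U(f^+)-X_0\big)-\inf f^+.
\]
The term in parentheses is non-negative, and by Lemma~\ref{lem:key} its mean is at most $C(nw^{-3/2}+\Lambda/w)\le C\sigma t^{-3/2}$. Markov's inequality and Lemma~\ref{lem:max} give
\[
\PP(W_n-X_0\ge2t\sigma)\le Ct^{-5/2}+Ce^{-t^{1/4}/4}.
\]
The same argument with $f^-$ gives the same bound for $X_0-W_n$. Integrating over $t$ yields $\EE[(W_n-X_0)^2]\le C\sigma^2$, which completes the proof.
\end{proof}

The next two lemmas give the lower bound. When the lead is small, we show that a barely detectable change of the prizes moves the expected value by order $n^{1/4}$, and we conclude as in the Chapman--Robbins inequality~\cite{CR}.

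\begin{lemma}\label{lem:EW}
If the schedule is $D$-regular, $|\tau|\le n^{3/4}$ and $n$ is large enough, then $\Var(W_n)\ge c\sqrt n$.
\end{lemma}

\begin{proof}
By regularity, we may assume that $\Lambda\le Cn^{3/4}$. Take $\eps=n^{-1/4}/4$ and $w=R\sqrt n$ with $R\ge1$, so that $\eps w=Rn^{1/4}/4$. Since $U_1(0)\ge U_1(f^-)-\sup f^-$, Lemmas~\ref{lem:max}, \ref{lem:key} and~\ref{lem:upper} give
\[
\EE[U_1(0)]-\EE[W_n]\ge\eps w-C\sqrt R\,n^{1/4}-CR.
\]
Fix $R=R(D)$ such that the right-hand side is at least $\eps w/2$ for all large $n$.

Let $u\defas e^8\eps w/n$, which is less than $1/2$ for large $n$. Let $W'$ be the total value when each prize $\xi_k(x)$ with $|x|\le2w$ is multiplied by $1+s_ku$. This raises the stage payoff by $u\xi_k(x)$, which is at least the bonus $\Psi(x)/n$ unless $\xi_k(x)<e^{-8}$. Hence $W'\ge U_1(0)-\eps wN/n$, where $N$ is the largest number of prizes below $e^{-8}$ along a trajectory. Each prize is below $e^{-8}$ with probability at most $2e^{-8}$, so $\EE[e^{8N}]\le2^n3^n$ and $\EE[N]\le n/4$. It follows that $\EE[W']-\EE[W_n]\ge\eps w/4$.

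The likelihood ratio of $(1\pm u)\xi$ with respect to an exponential variable $\xi$ has second moment $(1-u^2)^{-1}$. So the likelihood ratio $Q$ of the modified prizes satisfies $\EE[Q^2]\le(1-u^2)^{-(2w+1)n}\le C$, because $u^2wn$ is a constant. By the Cauchy--Schwarz inequality,
\[
\eps w/4\le\EE\big[Q(W_n-\EE[W_n])\big]\le C\sqrt{\Var(W_n)}.\qedhere
\]
\end{proof}

When the lead is large, the fluctuations come from the cubic term in the expansion of $\log\kappa$.

\begin{lemma}\label{lem:KPZ}
If the schedule is $D$-regular, $|\tau|>n^{3/4}$ and $n$ is large enough, then $\Var(W_n)\ge c|\tau|^{2/3}$.
\end{lemma}

\begin{proof}
Changing all signs in the schedule changes $W_n$ into $-W_n$, so we assume that $\tau>0$. By regularity, we may also assume that $c_0\sigma^3\le\tau\le C\sigma^3$ for some $c_0>0$. Let $K\ge1$ be a constant to be chosen and take $\eps=K/\sigma$, which is at most $1/4$ for large $n$. Since $\log\kappa\ge2\eps\tau+\frac23\eps^3\tau$,
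\begin{equation}\label{eq:density}
\frac{d\widehat\PP}{d\PP}\le\exp\Big(2\eps(X_\eps-\tau)-\frac23c_0K^3\Big).
\end{equation}
By Lemma~\ref{lem:identity}, and by Lemma~\ref{lem:upper} for the reversed schedule, $\widehat\EE|X_\eps-\tau|=\EE|X'_\eps+\tau|\le C_1K^2\sigma$ with $C_1$ independent of $K$. Setting $m\defas2C_1K^2\sigma$, the event $\mathcal E\defas\{X_\eps-\tau\le m\}$ thus satisfies $\widehat\PP(\mathcal E)\ge1/2$.

Let $M\defas\sup f^\wedge$ and $\mathcal F\defas\{W_n-\tau\le K\sigma\}$. As $X_\eps\le W_n+M$, on $\mathcal E\cap\mathcal F$ we have $X_\eps-\tau\le K\sigma+\min(M,m)$. By Lemma~\ref{lem:max},
\[
\EE\big[e^{2\eps\min(M,m)}\big]=1+\int_0^m2\eps e^{2\eps v}\,\PP(M>v)\,dv\le1+4\eps m=1+8C_1K^3.
\]
Together with~\eqref{eq:density}, this gives
\[
\widehat\PP(\mathcal E\cap\mathcal F)\le(1+8C_1K^3)\exp\Big(2K^2-\frac23c_0K^3\Big).
\]
Fix $K$ so large that this is at most $1/4$ and that $\EE[W_n]\le\tau+(K-1)\sigma$, which Lemma~\ref{lem:upper} allows. Then $\widehat\PP(\mathcal E\setminus\mathcal F)\ge1/4$. On $\mathcal E$, the density~\eqref{eq:density} is at most $e^{2\eps m}=e^{4C_1K^3}$. Hence
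\[
\PP(W_n-\EE[W_n]\ge\sigma)\ge\PP(\mathcal E\setminus\mathcal F)\ge\tfrac14e^{-4C_1K^3},
\]
and so $\Var(W_n)\ge c\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
For a $D$-regular schedule, we can take $\sigma\le C(n^{1/4}+|\tau|^{1/3})$. For an arbitrary schedule, the choice $\beta_k=s_k$ satisfies~\eqref{eq:disc} with $D=1$ and gives $\sigma\le2n^{1/3}$. So Lemmas~\ref{lem:upper}, \ref{lem:EW} and~\ref{lem:KPZ} prove all the inequalities for large even $n$.

If $n$ is large and odd, remove the last stage played. This changes the lead by one and turns a $D$-regular schedule into a $2D$-regular one. It changes the value by at most the largest of $n$ prizes, whose $L^2$ norm is $O(\log n)=o(n^{1/4})$. For bounded $n$, the upper bounds are clear, and $\Var(W_n)\ge1/4$ because the first prize is an independent summand of $W_n$. Finally, $\EE[(V_n-\tau/n)^2]\le C'n^{-4/3}$ is summable, which gives the a.s.\ convergence.
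\end{proof}

\section{Games over graphs: proof of Theorem~\ref{thm:2}}\label{sec:thm2}

Let $F$ be a finite connected graph, and fix $S\subseteq V(F)$, $K\ge0$ and $a\in(0,1/2]$. Orient the edges arbitrarily and write $\nabla_eh$ for the increment of $h$ along $e$. Let $\mu$ be the law on functions $h\colon V(F)\to\RR$ equal to $K$ on $S$ whose density is proportional to
\begin{equation}\label{eq:mu}
\prod_{e}e^{-|\nabla_eh|}\prod_{x\notin S}e^{-ah(x)}\one_{h(x)\ge0}.
\end{equation}
This is the solid-on-solid model above a wall in an external field. We write $\mu[\,\cdot\,]$ for the expectation under $\mu$.

\begin{lemma}\label{lem:barrier}
Suppose that the ball of radius $n$ around $o\in V(F)$ avoids $S$ and is isomorphic, as a rooted graph, to the ball of radius $n$ around the initial vertex in $H$. Then there is $C=C(\Delta)$ such that, for all $t\ge1$,
\[
\PP\big(|W_n|\ge Ct(\mu[h(o)]+an)\big)\le3e^{-t}.
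\]
\end{lemma}

\begin{proof}
We may assume that the game is played over $F$ from $o$. Since
\[
\tfrac12e^{-|\nabla_eh|}=\int_\RR\prod_{x\in e}e^{g-h(x)}\one_{g\le h(x)}\,dg,
\]
the law $\mu$ is the first marginal of a law on pairs $(h,g)$ with $g\colon E(F)\to\RR$. Under this law, the coordinates of $g$ are independent given $h$, and those of $h$ are independent given $g$. The conditional laws are realized by
\[
g(e)=\min_{x\in e}h(x)-\xi_e,\qquad h(x)=\max\Big(0,\max_{e\ni x}g(e)\Big)+\frac{\deg x}{\deg x+a}\,\xi_x\quad(x\notin S),
\]
where $\xi_e\sim\Exp(2)$ and $\xi_x\sim\Exp(\deg x)$. So a round of these two updates preserves $\mu$.

Start from an independent sample of $\mu$ and apply $\lceil n/2\rceil$ rounds, using the prizes of the game in decreasing order of levels and ending with level $0$. The result $h$ has law $\mu$. The initial sample is non-negative, and so is the term $\max(0,\cdot)$ in the first round. These two facts cover even and odd $n$, respectively, and show by monotonicity that $h(o)$ is at least the value of the $n$-stage game in which the prizes of Player~1 are multiplied by $1-a$. Hence $W_n\le h(o)+aL_n$.

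For the other direction, apply the same construction to the law of $-h$, whose vertex factors are $e^{ah(x)}\one_{h(x)\le0}$. The edge update is unchanged. Given $g$, the variable $h(x)-\max_{e\ni x}g(e)$ now has law $\Exp(\deg x-a)$ conditioned to lie below a threshold. By the quantile coupling, it can be realized below $(1+2a)\xi_x$. After $\lfloor n/2\rfloor$ rounds, we obtain a function $h'$ with $-h'\sim\mu$ and $h'(o)\le W_{2\lfloor n/2\rfloor}+2aL_n$. When $n$ is odd, the last prize goes to Player~1, so $W_{2\lfloor n/2\rfloor}\le W_n$ in all cases.

We conclude by applying Lemma~\ref{lem:logconcave} to $h(o)$ and $-h'(o)$, and~\eqref{eq:L} to $L_n$.
\end{proof}

To bound the mean height, we write the interaction as a mixture of Gaussian ones, as in~\cite{BrS}:
\begin{equation}\label{eq:mixture}
e^{-|t|}=\int_0^\infty\frac{e^{-t^2/(2r)}}{\sqrt{2\pi r}}\,e^{-r/2}\,dr.
\end{equation}

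\begin{lemma}\label{lem:height1}
If $S=\emptyset$, then $\mu[h(x)]\le1/a$ for every $x\in V(F)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:mixture}, $\mu$ is a mixture of laws on $[0,\infty)^{V(F)}$ with densities proportional to
\[
\exp\Big(-\sum_e\frac{(\nabla_eh)^2}{2r_e}-a\sum_xh(x)\Big).
\]
Fix one of them, and let $m_x$ and $p_x$ be the mean and the density of $h(x)$. Integrating the derivative of the joint density with respect to $h(x)$ gives
\[
p_x(0+)=a+\sum_{y\sim x}\frac{m_x-m_y}{r_{xy}}.
\]
At a vertex where $m_x$ is largest, $p_x(0+)\ge a$. Lemma~\ref{lem:logconcave} then gives $m_x\le1/a$.
\end{proof}

Under (A1) and (A2), we can do better by bounding the probability that the surface stays in a thin slab.

\begin{lemma}\label{lem:height2}
Let $H$ be as in Theorem~\ref{thm:2}(ii), $n\ge2$ and $a=1/n$. Then there are $F,S,K,o$ as in Lemma~\ref{lem:barrier} with $\mu[h(o)]\le C\log n$, where $C=C(H)$.
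\end{lemma}

\begin{proof}
Let $\ell$ be twice the size of a ball of radius $n$ in $H$. Take $F$ from (A1) with a large radius $R\ge\ell$, and let $N\defas|V(F)|$. Let $S$ be a maximal set of vertices at mutual distances greater than $2\ell$. Every vertex is within distance $2\ell$ of $S$. The balls of radius $\ell$ around the points of $S$ are disjoint, so $|S|\le N/\ell$. Thus at least $N/2$ vertices are admissible choices of $o$, and it suffices to show that $\Sigma\defas\sum_{x\notin S}h(x)$ satisfies $\mu[\Sigma]\le CN\log n$. We write $\mathcal G_H(u)$ for $\mathcal G_H(u,x)$ and take $K\defas\mathcal G_H(a)+2\log n$, so that $1\le K\le C\log n$.

Let $\mu_0$ be defined by~\eqref{eq:mu} without the second product, and let $\mathcal E\defas\{0\le h\le2K\}$. The normalization $\mathcal Z\defas\mu_0[e^{-a\Sigma}\one_{h\ge0}]$ satisfies $\mathcal Z\mu[e^{a\Sigma}]\le1$ and $\mathcal Z\ge e^{-2aKN}\mu_0(\mathcal E)$. By Jensen's inequality,
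\begin{equation}\label{eq:free}
\mu[\Sigma]\le2KN-n\log\mu_0(\mathcal E).
\end{equation}

By~\eqref{eq:mixture}, the law of $\phi\defas h-K$ under $\mu_0$ is a mixture $\int\gamma_r\,\pi(dr)$. Here $\gamma_r$ is the centered Gaussian law on functions vanishing on $S$ whose inverse covariance $P_r$ has quadratic form $\sum_e(\nabla_e\phi)^2/r_e$. The density of $\pi$ is proportional to $(\det P_r)^{-1/2}\prod_er_e^{-1/2}e^{-r_e/2}$. As a function of one coordinate, $\det P_r=\alpha+\alpha'/r_e$ with $\alpha,\alpha'\ge0$, so $(r_e\det P_r)^{-1/2}$ is non-increasing in $r_e$. Given the other coordinates, $r_e$ is therefore stochastically dominated by $\Exp(1/2)$. Revealing the coordinates one at a time, we see that $\pi$ is dominated by a product of $\Exp(1/2)$ laws.

For $u>0$, let $\gamma_{r,u}$ be the Gaussian law proportional to $e^{-u\|\phi\|_2^2/2}\gamma_r$, and let $v_{r,u}(x)$ be the variance of $\phi(x)$ under it. Then $\gamma_r(\mathcal E)\ge\gamma_r[e^{-a\|\phi\|_2^2/2}]\,\gamma_{r,a}(\mathcal E)$, and differentiation in $a$ gives
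\[
-\log\gamma_r\big[e^{-a\|\phi\|_2^2/2}\big]=\frac12\sum_{x\notin S}\int_0^av_{r,u}(x)\,du.
\]
A centered Gaussian variable $Y$ of variance $v$ satisfies $-\log\PP(|Y|\le K)\le Ce^{v/8-K/2}$. Indeed, if $v\le K^2$, the left-hand side is at most $2\PP(|Y|>K)\le4e^{v/8-K/2}$. If $v>K^2\ge1$, it is at most $C\sqrt v\le C'e^{v/8-\sqrt v/2}$. By Lemma~\ref{lem:sidak} and Jensen's inequality, we obtain
\begin{equation}\label{eq:slab}
-\log\mu_0(\mathcal E)\le\sum_{x\notin S}\Big(\frac12\int_0^a\pi[v_{r,u}(x)]\,du+Ce^{-K/2}\,\pi\big[e^{v_{r,a}(x)/8}\big]\Big).
\end{equation}

To bound the variances, set $q\defas(\mathcal L_F+u)^{-1}\one_x\ge0$. For every $\phi$,
\[
\phi(x)=\sum_e\nabla_eq\,\nabla_e\phi+u\sum_yq(y)\phi(y),
\]
and in particular $\sum_e(\nabla_eq)^2+u\|q\|_2^2=\mathcal G_F(u,x)$. Summing the inequality $\mathcal L_Fq\le\one_x$ over an upper level set of $q$ shows that $|\nabla_eq|\le1$ for all $e$. The variance $v_{r,u}(x)$ is the supremum of $\phi(x)^2$ over the functions $\phi$ vanishing on $S$ with $\sum_e(\nabla_e\phi)^2/r_e+u\|\phi\|_2^2\le1$. So the Cauchy--Schwarz inequality gives
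\[
v_{r,u}(x)\le\sum_er_e(\nabla_eq)^2+u\|q\|_2^2.
\]
In the same way, $v_{r,u}(x)$ is at most the sum of the $r_e$ along a shortest path from $x$ to $S$. By the domination of $\pi$ and the bound $(1-y/4)^{-1}\le e^{y/2}$ for $y\in[0,1]$,
\[
\pi[v_{r,u}(x)]\le2\min\big(2\ell,\mathcal G_F(u,x)\big),\qquad\pi\big[e^{v_{r,a}(x)/8}\big]\le e^{\mathcal G_F(a,x)/2}.
\]
Expanding the resolvent in powers of the adjacency matrix shows that, for each $u>0$, $\mathcal G_F(u,x)\to\mathcal G_H(u)$ uniformly in $x$ as $R\to\infty$. By bounded convergence, (A2) and the choice of $K$, each summand in~\eqref{eq:slab} is at most $C(\log n)/n$ once $R$ is large. Then~\eqref{eq:free} gives $\mu[\Sigma]\le CN\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
For (i), let $F$ be the ball of radius $n$ around the initial vertex, and apply Lemmas~\ref{lem:barrier} and~\ref{lem:height1} with $S=\emptyset$ and $a=1/(2\sqrt n)$. The a.s.\ convergence follows from the Borel--Cantelli lemma. For (ii), combine Lemmas~\ref{lem:barrier} and~\ref{lem:height2}.
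\end{proof}

\section{Uniform payoffs: proof of Proposition~\ref{prop:uniform}}\label{sec:prop}

\begin{proof}
The $k$ copies of a state have the same out-neighbors, so a player who moves to one of them picks the most favorable payoff. The game therefore reduces to a game on the square lattice. Its payoff at $z$ is the maximum of $k$ uniform variables on odd levels and their minimum on even levels. These can be written as $e^{-2\xi_z/k}$ and $1-e^{-2\xi_z/k}$, respectively, with i.i.d.\ $\xi_z\sim\Exp(2)$.

Let $W_{n+1}$ be the total value of the exponential game with these prizes and the alternating schedule in which Player~1 starts. Since $|\frac k2(1-e^{-2\xi/k})-\xi|\le\xi^2/k$, the comparison principle gives
\[
\Big|\frac k2\big(nV_n^{(k)}-\lceil n/2\rceil\big)-(W_{n+1}-\xi_{z_0})\Big|\le\frac{L_{n+1}}k\max_z\xi_z,
\]
where the maximum is over the $O(n^2)$ reachable states. By~\eqref{eq:L} and the Cauchy--Schwarz inequality, the right-hand side has $L^2$ norm $O(n\log n/k)$, which is $O(\log n)$ for $k\ge n$. By Theorem~\ref{thm:1}, the standard deviation of $W_{n+1}-\xi_{z_0}$ is of order $n^{1/4}$ for large $n$. The proposition follows.
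\end{proof}

\end{document}
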